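# On cycles and the weakest Kantorovich-type criterion for strongly monotone generalized equations in finite dimensions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Argyros and Hilout gave in [1] a sufficient condition, involving a Lipschitz and a center–Lipschitz constant, for the quadratic convergence of Newton's method for $f(u)+g(u)\ni0$. We characterize all open conditions of this kind when the space is Euclidean of arbitrary finite dimension, $f$ is $C^2$ and strongly monotone, and $g$ is maximal monotone with domain compactly contained in that of $f$.

Every failure of convergence can be replaced by an attracting cycle of a polynomial variational inequality on a polytope, in a higher dimension and with an arbitrarily small change of the constants. Hence a criterion is valid exactly when it excludes such cycles. Moreover, an open criterion that is not valid leaves convergence algorithmically undecidable. This characterizes the optimal threshold for every ratio of the two Lipschitz constants, although not by a closed formula.

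RESUMEN

Estudiamos el método de Newton para $f(u)+g(u)\ni0$ en dimensión finita, con $f$ de clase $C^2$ y fuertemente monótona, y $g$ maximal monótono con dominio compactamente contenido en el de $f$. Un criterio abierto de tipo Kantorovich es válido en todas las dimensiones si y sólo si excluye los ciclos de las desigualdades variacionales polinomiales sobre politopos. En caso contrario, la convergencia bajo ese criterio es indecidible.

## 1 Introduction

Let $D$ be an open convex subset of the Euclidean space $\mathbb R^n$, let $f\colon D\to\mathbb R^n$ be of class $C^2$, and let $g$ be a maximal monotone operator on $\mathbb R^n$ whose domain lies in a compact subset of $D$. We consider the generalized equation
$$f(u)+g(u)\ni0 \tag{1.1}$$
and the generalized Newton method (GNM) of Josephy [10]:
$$L_{u_k}(u_{k+1})+g(u_{k+1})\ni0,\qquad L_x(y)=f(x)+f'(x)(y-x). \tag{1.2}$$

Given $v_0\in g(u_0)$, we call $(D,f,g,u_0,v_0)$ a *problem*. It *has the bounds* $\theta=(c,\mu,b,M_0,M)\in(0,\infty)^5$ if, for all $x,y\in D$ and $\xi\in\mathbb R^n$,
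$$\langle f'(u_0)\xi,\xi\rangle\ge c\|\xi\|^2,\qquad \|f(u_0)+v_0\|\le b, \tag{1.3}$$
$$\|f'(x)-f'(u_0)\|\le M_0\|x-u_0\|,\qquad \|f'(x)-f'(y)\|\le M\|x-y\|, \tag{1.4}$$
$$\langle f'(x)\xi,\xi\rangle\ge \mu\|\xi\|^2. \tag{1.5}$$

Conditions (1.3) and (1.4) are those of [1]. The monotonicity modulus $\alpha$ of $g$ used there can be moved into $f$ without changing the iterates, so our $c$ is their $c_0+\alpha$. Condition (1.5) makes every subproblem (1.2) uniquely solvable, by Minty's theorem [14]. It holds for some $\mu$ whenever $D$ lies in a ball about $u_0$ of radius less than $c/M_0$, which is where the iterates of [1] lie.

Uko [19] extended the Kantorovich theorem to (1.1). Uko and Argyros [20] obtained convergence under the weaker condition
$$\frac{M_0b}{c^2}\le\frac{4}{4+\kappa+\sqrt{\kappa^2+8\kappa}},\qquad \kappa=\frac M{M_0}, \tag{1.6}$$
and quadratic error estimates were supplied in [1]. For equations, (1.6) was weakened again in [2], and criteria involving $M_0$ but not $M$ appear in [6], [9]. Kantorovich theorems for regular generalized equations can be found in [4], [7].

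These results give sufficient conditions. They leave open what limits further weakening, and whether a finer test, using all the data of a problem, could take over beyond that limit. In this study we answer both questions for the problems defined above.

Call a problem a *rational variational inequality* if $f$ is a polynomial map with rational coefficients, $g$ is the normal cone operator $N_K$ of a polytope $K$ with rational vertices, $u_0$ and $v_0$ are rational, and $D$ is semialgebraic over $\mathbb Q$. Call a problem *cyclic* if its (GNM) sequence is eventually periodic with least period at least two. Our results are the following.

* If (GNM) fails to converge for some problem, then it fails, with almost the same bounds, on an attracting cycle of a rational variational inequality. With those bounds it can also simulate a universal computer (Theorem 2.1).
* For any open condition on $\theta$, four properties coincide: guaranteed convergence, absence of cycles, convergence from points arbitrarily close to $u_0$, and decidability of convergence (Theorem 2.2).
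* The optimal replacement for the right-hand side of (1.6) is a continuous function $h(\kappa)$ determined by cycles. Convergence is quadratic below it and undecidable above it (Theorem 2.3).

The construction raises the dimension, produces domains that are thin in the added directions, and does not preserve $\|f'\|$. The theorems therefore concern criteria that use only $\theta$. We do not treat infinite dimensions or maps that are only $C^{1,1}$, and we obtain no closed formula for $h$.

The closest earlier results are as follows. By Coppel's theorem [5], all orbits of a continuous self-map of a compact interval converge if there is no cycle of period two. Pugh's closing lemma [15] turns recurrence of a diffeomorphism into periodicity by a $C^1$-small perturbation. Neither applies here, because the perturbed map must again be a Newton map, with the same constants at its starting point. Attracting Newton cycles are classical [17], as is undecidability of Newton's method in the real number model [3]. Non-computable basins of analytic systems are constructed in [8].

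The new ingredient is a way of adding variables that (GNM) amplifies along any nonconvergent orbit, at arbitrarily small cost in $M_0$ and $M$.

## 2 Semilocal convergence and cycles of (GNM)

For a problem with bounds $\theta$, fix a rational polytope $C\subset D$ containing $\operatorname{dom}g$ in its interior. Set
$$\ell(x)=\sup_{y\in C,\ y\ne x}\frac{\|f'(y)-f'(x)\|}{\|y-x\|}\le M,\qquad \tau=\frac{2\mu}M .$$
Along the (GNM) sequence write
$$d_k=u_{k+1}-u_k,\qquad v_{k+1}=-L_{u_k}(u_{k+1})\in g(u_{k+1}),\qquad e_k=\frac{\langle f'(u_k)d_k,d_k\rangle}{\|d_k\|},$$
with $e_k=0$ if $d_k=0$. We begin with standard estimates (cf. [1], [19]).

**Lemma 2.1.** *(a) For all $k\ge0$,*
$$e_0\le b,\qquad \mu\|d_k\|\le e_k,\qquad e_{k+1}\le\tfrac12\,\ell(u_k)\|d_k\|^2. \tag{2.1}$$

*(b) (GNM) converges if and only if $\|d_k\|<\tau$ for some $k$. The limit then solves (1.1), and convergence is quadratic:*
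$$\|d_{k+l}\|\le\tau\,(\|d_k\|/\tau)^{2^l}\qquad(l\ge0).$$

*(c) Let $L,\tilde L$ be affine maps, the linear part of $L$ being $\mu$-coercive. If $L(y)+g(y)\ni0$ and $\tilde L(\tilde y)+g(\tilde y)\ni0$, then $\mu\|y-\tilde y\|\le\|L(\tilde y)-\tilde L(\tilde y)\|$.*

*Proof.* The inequality $\langle v_{k+1}-v_k,d_k\rangle\ge0$ gives $e_k\le\|f(u_k)+v_k\|$. Since $f(u_{k+1})+v_{k+1}=f(u_{k+1})-L_{u_k}(u_{k+1})$, Taylor's formula gives (a). Hence $\|d_{k+1}\|\le\|d_k\|^2/\tau$, and (b) follows because the graph of $g$ is closed. Finally, (c) follows from $\langle L(y)-\tilde L(\tilde y),y-\tilde y\rangle\le0$. ◇

The next inequality will allow us to add variables without increasing $M$.

**Lemma 2.2.** *Let $B\colon\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ be symmetric and bilinear, let $\|w\|=1$, and let $R_w=I-2ww^{T}$. Then, for all $\xi,\xi'$,*
$$\|B(\xi,\xi)+R_wB(\xi',\xi')\|^2+4\langle B(\xi,\xi'),w\rangle^2\le\|B\|^2\big(\|\xi\|^2+\|\xi'\|^2\big)^2 .$$

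*Proof.* Write $B=\beta w+B^\perp$, where $\beta$ is scalar and $B^\perp$ takes values orthogonal to $w$. The left-hand side equals
$$\|B^\perp(\xi,\xi)+B^\perp(\xi',\xi')\|^2+\big(\beta(\xi,\xi)-\beta(\xi',\xi')\big)^2+4\beta(\xi,\xi')^2 .$$
Both sides are therefore invariant under
$$(\xi,\xi')\mapsto(\xi\cos t+\xi'\sin t,\ -\xi\sin t+\xi'\cos t).$$
Choose $t$ so that $\beta(\xi,\xi')$ becomes zero. The assertion is then the triangle inequality. ◇

We shall use two familiar approximation devices.

**Lemma 2.3.** *(a) Given $\varepsilon,r>0$, there is a smooth $\chi\colon\mathbb R^n\to[0,1]$, equal to $1$ near $0$ and supported in $\{\|x\|<r\}$, such that*
$$\|x\|\,\|\chi'(x)\|\le\varepsilon,\qquad \|x\|^2\|\chi''(x)\|\le\varepsilon. \tag{2.2}$$

*(b) A map of class $C^2$ near a compact set can be approximated there in $C^2$ by polynomials with rational coefficients. Any finite number of its values and partial derivatives of order at most two at rational points of the set can be preserved, provided they are rational.*

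*Proof.* For (a), take $\chi(x)=\psi(\lambda\log(2\|x\|/r))$, where $\psi$ is smooth and decreases from $1$ on $(-\infty,-1]$ to $0$ on $[0,\infty)$, and $\lambda>0$ is small. For (b), apply the Weierstrass theorem in $C^2$, round the coefficients, and remove the small rational errors by Hermite interpolation. ◇

A finite part of a monotone operator can be represented by a normal cone and a linear map. This is a finite relative of Krauss's representation by skew-symmetric saddle functions [12].

**Lemma 2.4.** *Let $(x_k,v_k)$, $1\le k\le N$, be rational pairs with $\langle v_k-v_l,x_k-x_l\rangle>0$ for $k\ne l$, and let $\bar c>0$ be rational. Let $y_k$ be $\sigma$ times the $k$-th unit vector of $\mathbb R^N$, and let $\Sigma$ be the convex hull of the points $(x_k,y_k)$. For every small rational $\sigma>0$ there is a rational matrix $G$ such that*
$$\langle Gy,y\rangle=\bar c\|y\|^2\quad(y\in\mathbb R^N),\qquad (v_k,-Gy_k)\in N_\Sigma(x_k,y_k)\quad(1\le k\le N).$$

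*Proof.* The matrix $S_{lk}=\frac12\langle v_k+v_l,x_l-x_k\rangle$ is skew-symmetric. Put $G=\bar cI+\sigma^{-2}S$. For $l\ne k$,
$$\langle v_k,x_l-x_k\rangle-\langle Gy_k,y_l-y_k\rangle=\bar c\sigma^2-\tfrac12\langle v_k-v_l,x_k-x_l\rangle,$$
which is negative for small $\sigma$. ◇

The last lemma is a version of the known simulations of machines by piecewise linear maps [11], [16]. Let $\mathcal H\subset\mathbb N$ be the halting set, and let $(\cdot)_+$ denote the componentwise positive part.

**Lemma 2.5.** *There are a rational $m\times m$ matrix $W$, a rational linear form $\pi$, and a set $\Omega\subset[0,1]^m$ of rational vectors on which $\pi=1$, such that $T(\omega)=(W\omega)_+$ has the following properties:*

*(a) $T(\Omega)\subset\Omega\cup\{0\}$, and $T$ has a fixed point in $\Omega$;*

*(b) there is a computable sequence $\omega_s\in\Omega$ such that the $T$-orbit of $\omega_s$ reaches $0$ if and only if $s\in\mathcal H$.*

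*Proof.* By [13], some machine with finitely many counters halts from the counter values $(s,0,\dots,0)$ exactly when $s\in\mathcal H$. Its instructions are of three kinds: increase a counter and jump; test a counter, decrease it if it is positive, and jump according to the outcome; halt. Add an unreachable test instruction that jumps to itself.

Code a configuration by the numbers $\lambda_I\in\{0,1\}$, which mark the current instruction $I$, and $\eta_r=2^{-n_r}$, where $n_r$ is the value of counter $r$. Put $\pi=\sum_I\lambda_I$. Let $\omega$ be the vector with entries
$$\lambda_I,\qquad \eta_{rI}=(\eta_r+\lambda_I-\pi)_+,\qquad t_{rI}=(2\eta_r+\lambda_I-2\pi)_+,$$
and let $\Omega$ be the set of these vectors. Thus $\omega=(W_1(\lambda,\eta))_+$ for a rational matrix $W_1$. Note that $\eta_{rI}=\lambda_I\eta_r$, while $t_{rI}$ equals $\lambda_I$ if $n_r=0$ and vanishes otherwise.

The code of the next configuration is a linear function $W_2\omega$, obtained by summing the following contributions over $I$.

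* An increase of counter $r$ contributes $\lambda_I$ to the mark of its target, and $\eta_{rI}/2$ to $\eta_r$.
* A test of counter $r$ contributes $t_{rI}$ and $\lambda_I-t_{rI}$ to the marks of its two targets, and $2\eta_{rI}-t_{rI}$ to $\eta_r$.
* Both contribute $\eta_{r'I}$ to $\eta_{r'}$ for $r'\ne r$. A halting instruction contributes nothing.

Take $W=W_1W_2$. The added instruction, with all counters zero, gives the fixed point. ◇

We call bounds $\theta'$ *weaker* than $\theta$ if $c'<c$, $\mu'<\mu$, $b'>b$, $M_0'>M_0$ and $M'>M$. We can now state the main result.

**Theorem 2.1.** *Suppose that (GNM) does not converge for some problem with bounds $\theta$, and let $\theta'$ be weaker than $\theta$. Then, in some finite dimension:*

*(i) There is a cyclic rational variational inequality with bounds $\theta'$ whose cycle attracts a whole neighborhood of the starting point.*

*(ii) There is a computable sequence of rational variational inequalities $P_s$ with bounds $\theta'$, differing only in their starting points, such that (GNM) converges for $P_s$ if and only if $s\in\mathcal H$.*

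*Proof.* We attach a small signal to the orbit and let (GNM) amplify it at each step. When the orbit nearly returns to an earlier point, the signal closes it up and undergoes one application of $T$. If the signal becomes zero, the orbit is released and converges.

**Step 1. Reduction to a borderline problem.** For $0\le t\le1$, the map $f_t=(1-t)L_{u_0}+tf$ gives a problem with the same bounds $\theta$. Each of its iterates depends continuously on $t$, by Lemma 2.1(c). By Lemma 2.1(b), the set of $t$ for which (GNM) converges is open in $[0,1]$. It contains $0$ but not $1$.

Let $t^\star$ be the least point outside this set, and replace $f$ by $f_{t^\star}$. We may thus assume that (GNM) fails for $f$ and converges for every $f_t$ with $t<1$.

Denote the iterates for $f$ by $x_k$, and put $w_k=d_k/\|d_k\|$. The sequences $x_k,v_k,e_k$ are bounded, and
$$\|d_k\|\ge\tau,\qquad e_k\ge\mu\tau\qquad(k\ge0). \tag{2.3}$$

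Fix $M_1\in(M_0,M_0')$. There is $r\in(0,1]$ such that
$$\|f''(x)\|\le M_1,\qquad \ell(x)\le M_1\qquad\text{if }\|x-x_0\|\le2r. \tag{2.4}$$
Indeed, $\|f''(x_0)\|\le M_0$, so $\|f''\|\le M_1$ on a ball in $C$ about $x_0$, of radius $r_1$ say. If $2r<r_1$, this bounds the quotient defining $\ell(x)$ for $y$ in that ball. For other $y$, the quotient is at most $M_0(r_1+2r)/(r_1-2r)$.

Let $0<\varepsilon<\min(r/2,\tau/8,\mu/2)$ be small. Constants implied by $O(\cdot)$ below depend only on the problem, on $C$, and on the data of Lemma 2.5. They do not depend on $\varepsilon$ or on the indices $i,j$ chosen later.

**Step 2. The added variables.** Choose a polynomial map $\varphi$ within $\varepsilon$ of $f$ in $C^2(C)$. With $w_{-1}=w_0$, set
$$\bar p_k(x)=\langle\varphi'(x)w_{k-1},w_{k-1}\rangle,\qquad \bar q_k(x)=R_{w_{k-1}}\varphi''(x)(w_{k-1},w_{k-1}).$$
Take two functions $\chi,\chi^*$ as in Lemma 2.3(a), with $\chi$ supported in $\{\|x\|<\varepsilon\}$ and $\chi^*$ supported in the interior of $\{\chi=1\}$. Put $\chi_k=\chi(\cdot-x_k)$. By (2.3), consecutive $\chi_k$ have disjoint supports. For $k\ge0$ define
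$$\begin{aligned}
p_k&=(1-\chi_{k-1}-\chi_k)\,\bar p_k+\chi_{k-1}\,\bar p_k(x_{k-1})+\chi_k\,\bar p_k(x_k),\\
q_k&=(1-\chi_{k-1}-\chi_k)\,\bar q_k,\\
a_k(x)&=\gamma_k\,\chi^*(x-x_k)\,\langle x-x_k,w_k\rangle,\qquad
\gamma_k=\frac54\,\frac{e_{k+1}}{e_k}\,\frac{p_{k+1}(x_k)}{\|d_k\|},
\end{aligned}$$
omitting the terms with $\chi_{-1}$. Note that $p_k\ge\mu-\varepsilon>0$ on $C$.

We have $p_{k+1}(x_k)\le(1+\varepsilon/\mu)\,e_k/\|d_k\|$. Hence (2.1) gives $\gamma_k\le\frac58(1+\varepsilon/\mu)\,\ell(x_k)$. Since $5/8<1/\sqrt2$, it follows from (2.2) that, for small $\varepsilon$,
$$\|a_k'(x)\|\le(1+\varepsilon)\gamma_k\le\ell(x_k)/\sqrt2. \tag{2.5}$$

The functions $p_k,q_k,a_k$ are bounded in $C^2(C)$ by a number $\Lambda\ge1$ that depends on $\varepsilon$ but not on $k$. Fix a rational $\rho>0$ with $\Lambda\rho\le\varepsilon$.

For any $j\ge2$, introduce variables $z=(z_0,\dots,z_{j-1})\in(\mathbb R^m)^j$, and define
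$$\Phi(x,z)=\Big(f(x)+\tfrac12\sum_{k<j}\|z_k\|^2q_k(x),\ \ \big(p_k(x)z_k-a_{k-1}(x)z_{k-1}\big)_{0\le k<j}\Big),$$
omitting the term with $a_{-1}$. Let $A(x)$ be the block diagonal matrix with blocks $f'(x)$ and $\langle f'(x)w_{k-1},w_{k-1}\rangle I_m$, $0\le k<j$. It inherits every coercivity bound of $f'(x)$, and $\|A(x)-A(x')\|=\|f'(x)-f'(x')\|$.

We claim that, for $x\in C$ and $\|z\|\le\rho$,
$$\Phi(x,z)=(f(x),0)+O(\varepsilon),\qquad \Phi'(x,z)=A(x)+O(\varepsilon), \tag{2.6}$$
$$\|\Phi''(x,z)\|\le M+O(\varepsilon),\qquad\text{and}\qquad \|\Phi''(x,z)\|\le M_1+O(\varepsilon)\ \text{ if }\|x-x_0\|\le r. \tag{2.7}$$

By the Cauchy–Schwarz inequality, the terms of $\Phi,\Phi',\Phi''$ that contain a factor $z_k$ have total norm $O(\Lambda\rho)=O(\varepsilon)$, uniformly in $j$. We may therefore take $z=0$. Then (2.6) follows from $a_k=O(\varepsilon)$ and $p_k=\langle f'w_{k-1},w_{k-1}\rangle+O(\varepsilon)$.

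The norm of a symmetric bilinear map between Euclidean spaces is the maximum norm of its quadratic form on unit vectors. So let $\|\xi\|^2+\|\zeta\|^2=1$, and put $s=\|\zeta\|^2$. The quadratic form of $\Phi''(x,0)$ at $(\xi,\zeta)$ is
$$Q=\Big(f''(\xi,\xi)+\sum_k\|\zeta_k\|^2q_k,\ \ \big(2(p_k'\xi)\zeta_k-2(a_{k-1}'\xi)\zeta_{k-1}\big)_k\Big).$$
The derivative $p_k'$ vanishes on the support of $a_{k-1}$, so each block contains at most one nonzero term. By convexity, with the weights $\|\zeta_k\|^2/s$ when $s>0$,
$$\|Q\|^2\le\max_kQ_k,\qquad Q_k=\|f''(\xi,\xi)+sq_k\|^2+4s\big((p_k'\xi)^2+(a_k'\xi)^2\big).$$

If $x\in\operatorname{supp}a_k$, then $q_k(x)=0$, $p_k'(x)=0$ and $\|x-x_k\|<\varepsilon$. By (2.5),
$$Q_k\le\|f''(x)\|^2\|\xi\|^4+2\,\ell(x_k)^2s\|\xi\|^2\le\max\big(\|f''(x)\|,\ell(x_k)\big)^2 .$$

Otherwise $a_k'(x)=0$. With $\lambda=1-\chi_{k-1}(x)-\chi_k(x)\in[0,1]$, we have $q_k=\lambda\bar q_k$ and, by (2.2), $p_k'=\lambda\bar p_k'+O(\varepsilon)$. Thus $\sqrt{Q_k}$ is within $O(\varepsilon)$ of the norm of
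$$(1-\lambda)\big(\varphi''(\xi,\xi),\,0\big)+\lambda\big(\varphi''(\xi,\xi)+s\bar q_k,\ 2\sqrt s\,\bar p_k'\xi\big).$$
Lemma 2.2, with $\xi'=\sqrt s\,w_{k-1}$, bounds this norm by $\|\varphi''(x)\|\le\|f''(x)\|+\varepsilon$. The two cases and (2.4) prove (2.7).

**Step 3. The closing term.** Fix $\nu>0$ with $m\nu\sup_ke_k\le\rho/4$. The amplitudes $\rho_k=\nu(4/5)^{j-1-k}e_k$, $0\le k<j$, satisfy $m\rho_k\le\rho/4$ and
$$p_{k+1}(x_k)\,\rho_{k+1}=\big(a_k'(x_k)(x_{k+1}-x_k)\big)\,\rho_k\qquad(k<j-1). \tag{2.8}$$

Write $[\omega]_k$ for the vector $z$ with $z_k=\omega$ and all other blocks zero. For $i\le j-2$ with $\|x_i-x_j\|\le\tau/2$, define an affine function $\beta$, a vector $\Delta$ and a linear map $E$ by
$$\begin{gathered}
\beta(x)=\frac{\langle x-x_{j-2},\,x_i-x_{j-1}\rangle}{\|x_i-x_{j-1}\|^2},\qquad \Delta=-v_i-L_{x_{j-1}}(x_i),\\
E\omega=\frac1{\rho_{j-1}}\Big(\pi(\omega)\Delta,\ -\rho_i\,p_i(x_{j-1})\,[W\omega]_i\Big).
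\end{gathered} \tag{2.9}$$
Since $\|x_i-x_{j-1}\|\ge\tau/2$, both $\beta$ and $\beta'$ are $O(1)$ on $C$. Moreover,
$$\Delta=v_j-v_i+f'(x_{j-1})(x_j-x_i),\qquad \|E\|=O\big(\|\Delta\|/\nu+(4/5)^{j-i}\big),$$
by (2.3).

The sequence $(x_k,v_k)$ has a convergent subsequence, and $\nu$ does not depend on $i,j$. We can therefore fix $i,j$ as above with $\|E\|\le\varepsilon$. Then
$$\Psi(x,z)=\Phi(x,z)+\beta(x)\,Ez_{j-1}$$
also satisfies (2.6) and (2.7). We record that, for $k<j$,
$$p_k'(x_k)=0,\quad q_k(x_k)=0,\quad q_k'(x_k)=0,\quad a_{k+1}(x_k)=0,\quad a_i(x_{j-1})=0. \tag{2.10}$$
Each identity holds throughout a neighborhood of the point indicated.

**Step 4. Rational data.** Keep $\varepsilon,i,j$ fixed, and take $t<1$ close to $1$. Let $(x_k^t,v_k^t)$ be the convergent (GNM) sequence for $f_t$. Let $J$ be the first index with $\|x^t_{J+1}-x^t_J\|<\tau/2$. Then $J>j$. The points $x_0^t,\dots,x_J^t$ are distinct, because a repetition would make step $J$ equal to an earlier step.

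Apply $(x,v)\mapsto(x+\lambda v,\,v+\lambda x)$, with small $\lambda>0$, to the finite monotone set $\{(x_k^t,v_k^t):k\le J+1\}$. Distinct elements then satisfy the strict inequality of Lemma 2.4. They still do so after rounding to nearby rational pairs $(\hat x_k,\hat v_k)$. We keep $\hat x_k\in\operatorname{int}C$ and $\|\hat x_{J+1}-\hat x_J\|<\tau/2$.

Make $C^2$-small changes of $f_t$ in disjoint neighborhoods of $x_0^t,\dots,x_J^t$, so that its derivatives at $\hat x_0,\dots,\hat x_J$ become rational and the equations below hold. Lemma 2.3(b) then gives a rational polynomial map $\hat f$, close to $f_t$ in $C^2(C)$, with
$$\hat f(\hat x_k)+\hat f'(\hat x_k)(\hat x_{k+1}-\hat x_k)=-\hat v_{k+1}\qquad(0\le k\le J). \tag{2.11}$$

The identities (2.10) remain true at the points $\hat x_k$. By Lemma 2.3(b), approximate the finitely many $p_k,q_k,a_k$ involved by rational polynomials that preserve them. Choose a rational $\hat\rho_0$ near $\rho_0$. Define the other $\hat\rho_k$ by (2.8), and define $\hat\beta,\hat\Delta,\hat E$ by (2.9), using the new data. The formula for $\Psi$ now gives a rational polynomial map $\hat\Psi$.

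Take $t$ close enough to $1$, and then take all the perturbations small enough. We obtain
$$\|\hat x_0-x_0\|\le\varepsilon,\qquad 0<m\hat\rho_k\le\rho/2,\qquad \hat p_k>0\ \text{on }C,$$
and $\hat\Psi$ is within $\varepsilon$ of $\Psi$ in $C^2$ on $C\times\{\|z\|\le\rho\}$. In particular, $\hat\Psi$ satisfies (2.6) and (2.7).

Apply Lemma 2.4 to the set of pairs $(\hat x_k,\hat v_k)$, with $\bar c\ge\max(c,\mu)$ and $\sigma\le\varepsilon$. Let $y_k$ be the vector attached to $(\hat x_k,\hat v_k)$. Let $Z$ be the simplex of all $z\ge0$ whose entries sum to at most $\rho/2$. Define
$$F(x,z,y)=(\hat\Psi(x,z),\,Gy),\qquad K=\{(x,z,y):(x,y)\in\Sigma,\ z\in Z\},$$
$$\tilde D=\operatorname{int}C\times\{\|z\|<\rho\}\times\{\|y\|<1\}.$$
For $\omega\in\Omega\cup\{0\}$ and $k<j$, put
$$U_k(\omega)=(\hat x_k,\,[\hat\rho_k\omega]_k,\,y_k)\in K,\qquad V_0=(\hat v_0,\,0,\,-Gy_0)\in N_K(U_0(\omega)).$$
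Thus $P(\omega)=(\tilde D,F,N_K,U_0(\omega),V_0)$ is a rational variational inequality.

**Step 5. The bounds of $P(\omega)$.** The last component of $F$ is linear and $\bar c$-coercive, and it cancels in $F(U_0)+V_0$. By (2.6) and (2.7), the bounds $c,\mu,b,M$ hold up to $O(\varepsilon)$.

For the center–Lipschitz condition, let $U=(x,z,y)\in\tilde D$. If $\|x-x_0\|\le r$, integrating (2.7) along a segment gives
$$\|F'(U)-F'(U_0)\|\le(M_1+O(\varepsilon))\|U-U_0\|.$$
Otherwise $\|U-U_0\|\ge r/2$, and (2.6) gives
$$\|F'(U)-F'(U_0)\|\le M_0\|x-x_0\|+O(\varepsilon)\le\big(M_0+O(\varepsilon/r)\big)\|U-U_0\|.$$

Consequently, if $\varepsilon$ was chosen small enough, all $P(\omega)$ have common bounds $\theta''$ such that $\theta'$ is weaker than $\theta''$ and $2\mu''/M''>3\tau/4$.

**Step 6. The iterates.** We now drop the hats. Let $\mathcal L_U$ be the linearization of $F$ at $U$, and let $\mathcal N$ be the (GNM) map. By Lemma 2.4 and uniqueness in (1.2), a point $U^+=(x_l,z^+,y_l)\in K$ equals $\mathcal N(U)$ provided that:

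* the $x$-component of $\mathcal L_U(U^+)$ is $-v_l$;
* its $z$-component is nonnegative and orthogonal to $z^+$.

A term $\phi(x)z_k$ of $F$ contributes
$$\phi(x)z_k^++\big(\phi'(x)(x^+-x)\big)z_k \tag{2.12}$$
to $\mathcal L_U(U^+)$. By (2.10), the terms $\|z_l\|^2q_l(x)$ vanish to first order at every $U_k(\omega)$, so they contribute nothing. We claim that, for $\omega\in\Omega$,
$$\mathcal N(U_k(\omega))=U_{k+1}(\omega)\quad(k<j-1),\qquad \mathcal N(U_{j-1}(\omega))=U_i(T\omega). \tag{2.13}$$

Let first $k<j-1$. The closing term contributes nothing; for $k=j-2$ this is because $\beta(x_{j-2})=0$. The $x$-component is $-v_{k+1}$, by (2.11). Block $k+1$ vanishes by (2.8), and the other blocks vanish by (2.10).

Let now $k=j-1$ and $U^+=U_i(T\omega)$. We have $z^+_{j-1}=0$ and $\beta(x_i)-\beta(x_{j-1})=1$, so the closing term contributes $\rho_{j-1}E\omega$. As $\pi(\omega)=1$, the $x$-component is $L_{x_{j-1}}(x_i)+\Delta=-v_i$. Block $i$ equals
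$$\rho_i\,p_i(x_{j-1})\big((W\omega)_+-W\omega\big),$$
which is nonnegative and orthogonal to $z_i^+=\rho_i(W\omega)_+$. The other blocks vanish by (2.10). This proves (2.13).

When $z=0$, (2.11) and (2.12) give instead
$$\mathcal N(x_k,0,y_k)=(x_{k+1},0,y_{k+1})\qquad(k\le J). \tag{2.14}$$

If the $T$-orbit of $\omega$ never reaches $0$, then by (2.13) the $x$-components run forever through the distinct points $x_i,\dots,x_{j-1}$. So (GNM) does not converge.

If it reaches $0$, then (GNM) reaches $U_i(0)$ and follows (2.14). The step with $k=J$ has length less than $\tau/2+2\sigma\le3\tau/4<2\mu''/M''$. So (GNM) converges, by Lemma 2.1(b). Taking $P_s=P(\omega_s)$ proves (ii).

**Step 7. An attracting cycle.** Let $\omega\in\Omega$ be a fixed point of $T$. Then $P(\omega)$ is cyclic, and its orbit consists of the rational points $U_0,\dots,U_{j-1}$. Put $U^\circ=U_{j-1}\ne U_0$ and
$$F_1=F-\chi(\cdot-U^\circ)\,(F-\mathcal L_{U^\circ}),$$
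where $\chi$ is now given by Lemma 2.3(a) with both parameters equal to a small $\delta$. In this step, implied constants may depend on $F$.

We have $F_1=F$ outside the $\delta$-ball about $U^\circ$, and
$$F_1'=F'+O(\delta),\qquad F_1''=(1-\chi)F''+O(\delta).$$
This ball stays away from $U_0$, so all five bounds change by $O(\delta)$. Values and first derivatives on the orbit are unchanged, and $F_1''(U^\circ)=0$. By Lemma 2.3(b), there is a rational polynomial map $F_2$ with these last properties and with bounds $\theta'$. It has the same orbit.

For $F_2$, the derivative of $U\mapsto\mathcal L_U(Y)$ is $F_2''(U)(\cdot,Y-U)$. By Lemma 2.1(c), the map $\mathcal N$ is Lipschitz, and
$$\|\mathcal N(U)-\mathcal N(U^\circ)\|=O(\|U-U^\circ\|^2).$$
Hence the cycle attracts a neighborhood of $U^\circ$ and, by continuity, a neighborhood of $U_0$. This proves (i). ◇

For ordinary equations, the cycle can be produced without constraints.

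**Corollary 2.1.** *Let $f\in C^2(D,\mathbb R^n)$ satisfy (1.3)–(1.5) with $v_0=0$. Suppose that the Newton iterates for $f(u)=0$ stay in a compact subset of $D$ and do not converge. Then for all weaker bounds $\theta'$ there is a polynomial equation with rational coefficients, satisfying these bounds on an open convex set, whose Newton iterates stay in that set and end in an attracting cycle of period at least two.*

*Proof.* Choose $C$ with the orbit in its interior, and do not replace $f$ in Step 1. Use $m=1$, $W=1$, $\pi(\omega)=\omega$ and $\Omega=\{1\}$.

In Step 4 take $t=1$, $J=j-1$ and $\hat v_k=0$, and round equal points to equal points. Equal iterates have equal successors, so conditions (2.11) are consistent. Omit $y$ and $K$.

In (2.13) every $\mathcal L_U(U^+)$ is now zero, so these are ordinary Newton steps. Steps 5 and 7 apply unchanged. ◇

By a *criterion* we mean a set $\Theta\subset(0,\infty)^5$. A problem, of any finite dimension, *passes* it if the problem has some bounds $\theta\in\Theta$.

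**Theorem 2.2.** *For an open criterion $\Theta$, the following are equivalent.*

*(a) (GNM) converges quadratically for every problem that passes $\Theta$.*

*(b) No cyclic rational variational inequality passes $\Theta$.*

*(c) For every rational variational inequality that passes $\Theta$, the starting point is a limit of points from which (GNM) converges.*

*(d) Some algorithm, given a rational variational inequality that passes $\Theta$, decides whether (GNM) converges.*

*Proof.* Clearly (a) implies the other statements. If (a) fails, then by Lemma 2.1(b) (GNM) does not converge for some problem with bounds $\theta\in\Theta$. Being open, $\Theta$ contains bounds weaker than $\theta$. Theorem 2.1(i) then contradicts (b) and (c), and Theorem 2.1(ii) contradicts (d). ◇

We return to condition (1.6). For $\kappa\ge1$, let $h(\kappa)$ be the infimum of $M_0b/c^2$ over all bounds with $M=\kappa M_0$ of cyclic rational variational inequalities.

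**Theorem 2.3.** *Let $c,b,M_0>0$ and $\kappa=M/M_0\ge1$.*

*(a) If $M_0b/c^2<h(\kappa)$, then (GNM) converges quadratically for every problem with bounds $(c,\mu,b,M_0,M)$, whatever $\mu>0$ is.*

*(b) If $M_0b/c^2>h(\kappa)$, then for some $\mu>0$ both conclusions of Theorem 2.1 hold with $\theta'=(c,\mu,b,M_0,M)$.*

*(c) The function $h$ is continuous and nonincreasing, and*
$$h(\kappa)\ge\frac4{4+\kappa+\sqrt{\kappa^2+8\kappa}},\qquad h(1)=\frac12,\qquad h(18)\le\frac49 .$$

*(d) For rational $\kappa$, the number $h(\kappa)$ is the limit of a computable nonincreasing sequence of rationals.*

*Proof.* (a) Otherwise, apply Theorem 2.1(i) with slightly weaker bounds having the same ratio $\kappa$. This contradicts the definition of $h$.

(b) Some cyclic problem has the ratio $\kappa$ and a smaller value of $M_0b/c^2$. Rescaling the variable and the operators preserves these two numbers, and gives its constants $c$ and $M_0$ any prescribed values. After a suitable rescaling, $(c,\mu,b,M_0,M)$ is weaker than its bounds for small $\mu$. Apply Theorem 2.1.

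(c) Bounds remain valid when $M$ or $M_0$ is increased. Hence $h(\kappa)$ is nonincreasing and $\kappa h(\kappa)$ is nondecreasing, which gives continuity.

The lower bound is that of [1], [20]. To see it here, put $c_k=c-M_0\sum_{l<k}\|d_l\|$ and $s_k=M_0\|d_k\|/c_k$. Since $e_k\ge c_k\|d_k\|$, (2.1) gives
$$s_0\le \frac{M_0b}{c^2},\qquad s_{k+1}\le\frac{\kappa s_k^2}{2(1-s_k)^2}$$
as long as $s_0,\dots,s_k<1$. So $\|d_k\|\le cs_k/M_0\to0$ whenever $s_0$ is below the smaller root of $\kappa s=2(1-s)^2$. This root is the stated number.

The upper bounds follow from (a) and Examples 1 and 2 below.

(d) Enumerate rational data, rational bounds with ratio $\kappa$, and finite sequences of rational points ending in a nontrivial cycle. By Tarski's theorem [18], one can decide whether the data form a problem with those bounds and that orbit. Take the running minimum of $M_0b/c^2$ over the successful cases. ◇

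We finish with two scalar examples.

**Example 1.** Let $f$ be the odd $C^2$ function on $\mathbb R$ that equals $5x-x^3$ on $[-1,1]$, and whose second derivative rises linearly from $-6$ to $6$ on $[1,1.1]$ and equals $6$ afterwards. Then $f'\ge1$ and $|f''|\le6$.

The Newton map $\mathcal N$ exchanges $1$ and $-1$. It satisfies $\mathcal N(x)<x$ for $x\ge1$, and $\mathcal N(x)\to\infty$ as $x\to\infty$. So there are points $1=\xi_0<\xi_1<\cdots$ with $\mathcal N(\xi_{k+1})=\xi_k$, and they tend to infinity.

Take $g=N_{[-\xi_k,\xi_k]}$, $u_0=\xi_k$, $v_0=0$ and $M_0=M=6$. This problem is cyclic, and
$$\frac{M_0b}{c^2}=\frac{6f(\xi_k)}{f'(\xi_k)^2}\longrightarrow\frac12 .$$
Hence $h(1)\le1/2$.

**Example 2.** Let $D=(-1,\frac34)$, $g=N_{[0,2/3]}$, $u_0=v_0=0$, and
$$f(x)=-\frac49+x-\frac{x^2}2+\int_0^x\psi(t)\,dt,$$
where $\psi(t)=\frac{14}{15}\sin^2\frac{\pi(45t-20)}8$ on $[\frac{20}{45},\frac{28}{45}]$, and $\psi=0$ elsewhere.

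On its support, $0\le\psi(t)\le2t$ and $|\psi'|<17$. So the problem has the bounds $(1,\frac14,\frac49,1,18)$. Its iterates are
$$0,\quad \tfrac{20}{45},\quad \tfrac{28}{45},\quad \tfrac{20}{45},\quad \tfrac{28}{45},\ \dots$$
Hence $h(18)\le4/9$.

In particular, $M$ cannot simply be replaced by $M_0$ in the Kantorovich condition $2Mb\le c^2$. By Theorem 2.2, the condition $2M_0b<c^2$ leaves the convergence of (GNM) undecidable.
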